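# The exact gain from multi-step inertia for sectorial variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much each additional inertial term can speed up a projection method. The operator is $\mu$-strongly monotone and $1/L$-cocoercive on a real Hilbert space, and its derivatives have numerical range in a sector of half-angle $\alpha\in(0,\pi/2)$. The methods have constant coefficients, store $m$ vectors besides the iterate, and evaluate the operator once per iteration. For fixed $m$ and $\kappa=L/\mu\to\infty$, we prove that the best worst-case convergence factor is
$$1-(2+o(1))\,\frac{\cot^{2m}(\alpha/2)}{\kappa}.$$
For all $m$ and $\kappa$ simultaneously, we find the distance of this factor from one up to constants depending only on $\alpha$. That distance saturates at the order $\kappa^{-\pi/(2\pi-2\alpha)}$, and $(1+o(1))\log\kappa\,\log\log\kappa/(2\pi(\pi-\alpha))$ terms are necessary and sufficient to reach this order. The rates are attained globally, for nonlinear operators and arbitrary closed convex constraints. The matching lower bounds already hold for linear equations in the plane.

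**Keywords** Multi-step inertia · Projection method · Variational inequality · Sectorial operator · Optimal linear convergence

**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15 · 41A20

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection onto $C$, and $F:H\to H$ is Lipschitz continuous. We study the variational inequality
$$\text{find }x^*\in C\text{ with }\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{1.1}$$

Two standard methods for (1.1) are the extragradient method [9] and the projection and contraction method [8]. Following Polyak [22] and Alvarez and Attouch [1], one often tries to accelerate such methods by adding a multiple of the previous displacement. For the projection and contraction method this was done in [7, 25]. Okeke, Adamu, Kunene and Uzun Ozsahin [19] added a second displacement. For quasi-monotone $F$ they studied the scheme
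$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\theta'(x_{n-1}-x_{n-2}),\\ y_n=P_C(w_n-\lambda_nFw_n),\qquad d_n=w_n-y_n-\lambda_n(Fw_n-Fy_n),\\ x_{n+1}=w_n-\nu\,\dfrac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n .\end{cases} \tag{1.2}$$
They were motivated by examples in which one inertial term fails because the iterates spiral [24], and by the suggestion in [12, 23] that more terms should help (see also [13]).

**Remark 1.1** The evidence in [19] that the second term helps is numerical. This leaves a basic question. *How much faster can a method with two inertial terms be than every method with one, and how long does the improvement continue as terms are added?*

The order of the best rate is known in two extreme cases. For gradients of smooth strongly convex functions with condition number $\kappa$, one term already gives the optimal order $\sqrt\kappa$ [16]. For general strongly monotone operators, no number of terms improves the order $\kappa$ [4]. A gain in order therefore requires more than monotonicity. We assume that the rotation in $F$ is limited by an angle $\alpha<\pi/2$ (Definition 2.1). This covers Lipschitz $p$-cyclically monotone operators for $p\ge3$, with $\alpha=\pi/p$.

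The closest earlier work concerns linear problems. Niethammer and Varga [18] analysed stationary multi-step methods by conformal mapping, and Arjevani et al. [2] derived lower bounds from characteristic polynomials. Azizian et al. [4] applied these ideas to games and obtained local rates. Yarotsky [26] used spectral contours with a corner, and finite-memory approximations of them, for stochastic quadratic minimization. The exponent $\pi/(2\pi-2\alpha)$ below is the one that conformal mapping gives for linear problems with unlimited memory. To our knowledge, the best rate for a prescribed amount of memory has not been determined, even in the linear case.

Let $r_m(\kappa)$ be the best worst-case convergence factor of a method with constant coefficients, $m$ inertial terms and one evaluation of $F$ per iteration (Definition 2.3). The worst case is taken over $\alpha$-sectorial, $\mu$-strongly monotone, $1/L$-cocoercive operators, and $\kappa=L/\mu$. We prove the following.

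- For every fixed $m$, $\ \kappa(1-r_m(\kappa))\to2\cot^{2m}(\alpha/2)$ as $\kappa\to\infty$. In this limit each new term multiplies the best speed by exactly $\cot^2(\alpha/2)$. For 3-cyclically monotone operators the factor is $3$.
- Uniformly in $m$ and $\kappa$, the quantity $1/(1-r_m(\kappa))$ is comparable to an explicit function $T_m(\kappa)$, defined in (2.4). The constants depend only on $\alpha$.
- The best order possible with unlimited memory is reached with $(1+o(1))\log\kappa\,\log\log\kappa/(2\pi(\pi-\alpha))$ terms, and not with fewer.
- These rates are attained from every starting point by a method with one projection per iteration (Algorithm 3.2).

Our hypotheses on $F$ are stronger than those of [19], and our lower bounds do not cover coefficients that vary with $n$.

Several ingredients have a history. The use of several momentum vectors appears in [14]. Geometrically spaced zeros and poles are a standard device in control [20], and $\cot^2(\alpha/2)$ is the classical gain of a lead compensator with maximal phase $\pi/2-\alpha$. The convergence proof follows the multiplier method [11, 17, 27], with a multiplier built by extension to a half-plane in the spirit of [6, 10]. The lower bound uses Bode's gain–phase relation [5] and a zero-counting argument from the theory of periodic perfect splines [15, 21].

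## 2 Preliminaries

Fix $\alpha\in(0,\pi/2)$ and put $\varphi=\pi/2-\alpha$ and $\beta=2\varphi/\pi$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ unless we say otherwise.

**Definition 2.1** An operator $F:H\to H$ is called:

(i) *$\mu$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$;

(ii) *$1/L$-cocoercive* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2/L$ for all $x,y$;

(iii) *$p$-cyclically monotone* if $\sum_{j=1}^p\langle Fx_j,x_j-x_{j+1}\rangle\ge0$ whenever $x_{p+1}=x_1$;

(iv) *$\alpha$-sectorial* if it is Lipschitz and, for every finite-dimensional subspace $V$, the derivative $J$ of $P_VF|_V$ satisfies almost everywhere
$$|\langle Ju,v\rangle-\langle Jv,u\rangle|\le\tan\alpha\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\quad\forall u,v\in V. \tag{2.1}$$

For $0<\mu<L$, let $\mathcal K(\alpha,\mu,L)$ be the class of operators satisfying (i), (ii) and (iv).

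Condition (2.1) says that the numerical range of $J$ lies in the sector $|\arg z|\le\alpha$. It implies monotonicity and is preserved by mollification. For $F\in\mathcal K(\alpha,\mu,L)$, problem (1.1) has a unique solution $x^*$.

**Remark 2.2** Cocoercivity only fixes the normalization of $L$. Replacing $(u,v)$ by $(su,v/s)$ in (2.1), and applying the Cauchy–Schwarz inequality to the symmetric part of $J$, gives
$$|\langle Ju,v\rangle|\le(1+\tan\alpha)\langle Ju,u\rangle^{1/2}\langle Jv,v\rangle^{1/2}.$$
After mollifying and integrating along segments, we see that an $L_0$-Lipschitz $\alpha$-sectorial operator satisfies (ii) with $L=(1+\tan\alpha)^2L_0$.

**Definition 2.3** A *stationary method with $m$ inertial terms* stores $m+1$ vectors. It updates them by a fixed rule made of linear combinations, projections onto $C$, and one evaluation of $F$, at a point $w_n$. For $C=H$ it has the form
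$$\xi_{n+1}=\mathbf A\xi_n+\mathbf b\,Fw_n,\qquad w_n=\mathbf c^{\mathsf T}\xi_n,\qquad \xi_0=\mathbf e\,x_0\in H^{m+1}, \tag{2.2}$$
where $\mathbf A$ is a real matrix, $\mathbf b,\mathbf c,\mathbf e\in\mathbb R^{m+1}$, $\mathbf{Ae}=\mathbf e$ and $\mathbf c^{\mathsf T}\mathbf e=1$. The coefficients may depend on $\alpha,\mu,L$.

The method *has factor $r$* if $\limsup_n\|w_n-x^*\|^{1/n}\le r$ for all $H$, $C$, $x_0$ and $F\in\mathcal K(\alpha,\mu,L)$. We write $r_m(\kappa)$ for the infimum of these factors over all such methods.

We next define the function that governs the rates. For $t>0$, let $\gamma(t)\in(0,t)$ be the unique solution of
$$\sum_{j\in\mathbb Z}\int_{jt-\gamma/2}^{jt+\gamma/2}\frac{dx}{\cosh x}=2\varphi. \tag{2.3}$$
Keeping only the term $j=0$ gives the value $\gamma_\infty=2\log\cot(\alpha/2)$. Put $\Gamma_m(\Lambda)=m\gamma(\Lambda/m)$ and $\Gamma_0=0$. For $\kappa>1$, define $T=T_m(\kappa)>1$ by
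$$\log T+\Gamma_m(\log T)=\log\kappa. \tag{2.4}$$
Lemma 2.5 shows that this determines $T$ uniquely. We also use the functions
$$\mathcal P(x)=\frac1{\pi\cosh x},\qquad \Psi(v)=\frac2\pi\arctan\Big(\tan\varphi\,\cos\frac{\pi v}2\Big),\qquad h(b)=\frac2\pi\arctan\Big(\tan\varphi\,\frac{1-b^2}{1+b^2}\Big).$$
Note that $h(b)=\Psi(\frac4\pi\arctan b)$, and that $\Psi'$ is odd and strictly decreasing on $[-1,1]$.

**Lemma 2.4** *Let $B$ be nonconstant and holomorphic near the strip $|\operatorname{Im}z|\le\pi/2$. Suppose that $B$ is real on $\mathbb R$, bounded by $1$ in the strip, and unimodular on its boundary. Put*
$$\sigma(x)=\operatorname{sgn}\operatorname{Re}B(x+i\pi/2),\qquad E=\{x:B(x+i\pi/2)=\pm ie^{i\tau}\text{ for some }|\tau|\le\varphi\}.$$
*Then $h(B)=\Psi(\mathcal P*\sigma)=\mathcal P*1_E$ on $\mathbb R$.*

*Proof* A bounded harmonic function in the strip with the same boundary values $g$ on both sides equals $\mathcal P*g$ on $\mathbb R$. Apply this to two harmonic functions on the unit disc, composed with $B$. The first is $\frac4\pi\operatorname{Re}\arctan b$, whose boundary values are $\operatorname{sgn}\operatorname{Re}b$. The second is the harmonic measure of the arcs $\{\pm ie^{i\tau}:|\tau|\le\varphi\}$, which equals $h(b)$ for real $b$. □

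**Lemma 2.5** *Let $\sigma_t(x)=\operatorname{sgn}\sin(\pi x/t)$ and $E_t=\bigcup_j[jt-\gamma(t)/2,\,jt+\gamma(t)/2]$.*

(a) *We have $\mathcal P*1_{E_t}=\Psi(\mathcal P*\sigma_t)\le\beta$. The mean value of this function is $\gamma(t)/t<\beta$.*

(b) *The function $\gamma$ is continuous and increasing. For all $t>0$,*
$$0<\gamma_\infty-\gamma(t)\lesssim e^{-t},\qquad \beta-\gamma(t)/t\asymp e^{-\pi^2/t}.$$

*Proof* (a) Take $B(z)=\tanh\frac z2\prod_{j\ge1}\tanh\frac{jt+z}2\tanh\frac{jt-z}2$. Then $B(i\pi/2)=i$ and $B'/B=\sum_j1/\sinh(z-jt)$. Hence
$$B(x+i\pi/2)=ie^{-i\vartheta(x)},\qquad \vartheta(x)=\int_0^x\sum_j\frac{dy}{\cosh(y-jt)}.$$
The function $\vartheta$ is odd and increasing, $\vartheta(x+t)=\vartheta(x)+\pi$, and $\vartheta(\gamma/2)=\varphi$. So Lemma 2.4 applies with $\sigma=\sigma_t$ and $E=E_t$. Finally, $h(B)\le\beta$, with equality only at the zeros of $B$.

(b) The left side of (2.3) is continuous, increasing in $\gamma$ and decreasing in $t$. Its terms with $j\ne0$ have a positive sum, which is $O(e^{-t})$ for $t\ge1$. This gives everything except the last estimate. Poisson summation turns (2.3) into
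$$\beta=\frac\gamma t+\frac2\pi\sum_{n\ge1}\frac{\sin(\pi n\gamma/t)}{n\cosh(\pi^2n/t)}.$$
Thus the positive continuous function $e^{\pi^2/t}(\beta-\gamma/t)$ tends to $\frac4\pi\sin\pi\beta$ as $t\to0$. It tends to $\beta$ as $t\to\infty$. □

## 3 Main results

In this section we construct the method and prove its rate. Implied constants may also depend on the parameter $\delta$ below, but never on $m$, $\Lambda$ or $\kappa$.

**Assumption 3.1** $F\in\mathcal K(\alpha,\mu,L)$, $m\ge0$ is an integer, $\Lambda>0$, and $0<\delta\le1/8$.

**Choice of coefficients.** Let $\eta\in(0,1/3)$ be a small number depending only on $\alpha$ and $\delta$, to be fixed in Lemma 3.5. Put
$$a=\delta^2e^{-\Lambda},\qquad t=\Lambda/m,\qquad\gamma=\gamma(t),\qquad y_j=\log\delta-(j-\tfrac12)t.$$
Let $E=\bigcup_{j=1}^m[y_j-\gamma/2,\,y_j+\gamma/2]$, which is empty if $m=0$. This set lies in $[\log\delta-\Lambda,\log\delta]$ and has measure $\Gamma_m(\Lambda)$. Define
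$$R(z)=\prod_{j=1}^m\frac{z+e^{y_j-\gamma/2}}{z+e^{y_j+\gamma/2}}=\exp\Big(-\int_E\frac{e^y\,dy}{z+e^y}\Big),\qquad S(\zeta)=\frac{s+a\eta}{s+\eta},\quad s=\frac{1-\zeta}{1+\zeta}, \tag{3.1}$$
$$\Xi(\zeta)=\frac{R(S(0))}{R(S(\zeta))},\qquad \Theta(\zeta)=\frac1{\delta+(1-\delta)\Xi(\zeta)}.$$

The function $R$ takes every negative value on each of the $m$ intervals $(-e^{y_j+\gamma/2},-e^{y_j-\gamma/2})$, and this locates all $m$ poles of $\Theta$. For $z>0$, the equation $S(\zeta)=-z$ is equivalent to $1/\zeta=(1-u)/(1+u)$, where $u=\eta(a+z)/(1+z)\in(a\eta,\eta)$. Since $\Theta(0)=1$, it follows that
$$\Theta(\zeta)=\prod_{j=1}^m\frac{1-q_j\zeta}{1-\rho_j\zeta}=1-\sum_{j=1}^m\frac{\theta_j\zeta}{1-\rho_j\zeta},\qquad \tfrac12<\rho_1<q_1<\dots<\rho_m<q_m<1-a\eta. \tag{3.2}$$
This identity defines the numbers $\rho_j$ and $\theta_j$.

**Algorithm 3.2** *Projection method with $m$ inertial terms*

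1. Set $\lambda=2(1-\delta)/L$. Choose $x_0\in H$, and put $v_{1,0}=\dots=v_{m,0}=0$ and $n=0$.
2. Compute
$$w_n=x_n+\sum_{j=1}^m\theta_jv_{j,n},\qquad x_{n+1}=P_C(w_n-\lambda Fw_n).$$
3. Compute $v_{j,n+1}=\rho_jv_{j,n}+x_{n+1}-x_n$ for $j=1,\dots,m$.
4. Increase $n$ by one and return to step 2.

We first turn the sector condition into an inequality along arbitrary sequences. Let $V$ be a finite-dimensional Euclidean space and let $0\le\varepsilon\le1$. Fourier transforms use the kernels $e^{-i\xi t}$ and $e^{-in\omega}$, and we identify a convolution operator with its symbol. On $L^2(\mathbb R;V)$ consider
$$M_\varepsilon(\xi)=\sqrt{\varepsilon^2+\xi^2\sin^2\alpha}+i\xi\cos\alpha,\qquad Y_\varepsilon=\frac{M_\varepsilon}{1+M_\varepsilon}.$$
Define $I_\varepsilon:\ell^2(\mathbb Z;V)\to L^2(\mathbb R;V)$ by $(I_\varepsilon u)(t)=e^{\varepsilon(t-n)}u_n$ for $|t-n|<\frac12$, and put $\mathcal M_\varepsilon=I_\varepsilon^*Y_\varepsilon I_\varepsilon$. This is a scalar convolution operator on $\ell^2$. Since $|Y_\varepsilon|\le1$, $|Y_\varepsilon-Y_0|\le\varepsilon$ and $\|I_\varepsilon-I_0\|\le\varepsilon$, we have
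$$\|\mathcal M_\varepsilon-\mathcal M_0\|\lesssim\varepsilon. \tag{3.3}$$
For $G:V\to V$, write $(G^\varepsilon u)(t)=e^{\varepsilon t}G(e^{-\varepsilon t}u(t))$, both for functions and for sequences.

**Lemma 3.3** *If $G$ is $\alpha$-sectorial, $G(0)=0$ and $0<\varepsilon\le1$, then $\langle G^\varepsilon u,\mathcal M_\varepsilon u\rangle\ge0$ for all $u\in\ell^2(\mathbb Z;V)$.*

*Proof* We first show that
$$\langle G^\varepsilon v,M_\varepsilon v\rangle\ge0\qquad\forall v\in H^1(\mathbb R;V). \tag{3.4}$$
By mollification (subtracting the value at $0$) and by density, we may assume that $G$ is smooth and $\hat v\in C_c^\infty$. For $y\ge0$ define
$$\hat Z(\xi,y)=e^{-yk(\xi)}\hat v(\xi),\qquad k(\xi)=\frac{\varepsilon\cos\alpha+\sqrt{\varepsilon^2+\xi^2\sin^2\alpha}}{\sin\alpha}\ge\varepsilon.$$
Then $Z$ and its derivatives decrease rapidly on the closed half-plane, and
$$\sin\alpha\,(\Delta Z-\varepsilon^2Z)+2\varepsilon\cos\alpha\,Z_y=0.$$
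Put $X=e^{-\varepsilon t}Z$ and
$$U=e^{2\varepsilon t}(\sin\alpha\,X_t+\cos\alpha\,X_y),\qquad W=e^{2\varepsilon t}(\sin\alpha\,X_y-\cos\alpha\,X_t).$$
The equation for $Z$ says that $U_t+W_y=0$. With $J=G'(X)$, it follows that $\partial_t\langle G(X),U\rangle+\partial_y\langle G(X),W\rangle$ equals
$$e^{2\varepsilon t}\Big[\sin\alpha\,\big(\langle JX_t,X_t\rangle+\langle JX_y,X_y\rangle\big)+\cos\alpha\,\big(\langle JX_t,X_y\rangle-\langle JX_y,X_t\rangle\big)\Big].$$
This is nonnegative by (2.1). Since $\|G(X)\|\le\operatorname{Lip}(G)\,e^{-\varepsilon t}\|Z\|$, integration over the half-plane leaves only the boundary term at $y=0$. There $-W=e^{\varepsilon t}M_\varepsilon v$, which gives (3.4).

Now let $f=I_\varepsilon u$ and $v=(1+M_\varepsilon)^{-1}f\in H^1$. Then $Y_\varepsilon f=M_\varepsilon v=f-v$ and $I_\varepsilon G^\varepsilon u=G^\varepsilon f$. By monotonicity and (3.4),
$$\langle G^\varepsilon u,\mathcal M_\varepsilon u\rangle=\langle G^\varepsilon f-G^\varepsilon v,f-v\rangle+\langle G^\varepsilon v,M_\varepsilon v\rangle\ge0.\qquad\square$$

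**Lemma 3.4** *Let $0<\omega\le\pi$, $\zeta=e^{-i\omega}$ and $\tau=\tan(\omega/2)$. Then*
$$-\varphi+\beta\arctan\frac{a\eta}\tau+\beta\arctan\frac\tau\eta\le\arg\Xi(\zeta)\le0, \tag{3.5}$$
$$a\le|\Theta(\zeta)|\le\frac1\delta,\qquad|\Theta(\zeta)\Xi(\zeta)|\gtrsim1,\qquad\Theta(1)\le\frac{e^{3\delta-\Gamma_m(\Lambda)}}{1-\delta}. \tag{3.6}$$
*Moreover, with a constant depending on $\eta$,*
$$|(\Theta'/\Theta)(e^{\varepsilon}\zeta)|\lesssim\frac1{a+\omega}\qquad\text{for }0\le\varepsilon\le a\eta/4. \tag{3.7}$$

*Proof* The set $E$ lies in a translate of $E_t$. By (3.1) and Lemma 2.5(a),
$$0\le\arg R(ie^x)=\tfrac\pi2(\mathcal P*1_E)(x)\le\varphi.$$
Since $\arg R=0$ on the positive axis, the maximum principle gives $0\le\arg R(z)\le\beta\arg z$ in the first quadrant. The point $S(\zeta)$ lies in this quadrant and has argument $\frac\pi2-\arctan\frac{a\eta}\tau-\arctan\frac\tau\eta$. This proves (3.5).

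For $\operatorname{Re}z\ge0$ we have $e^{-\Lambda}\le R(0)\le|R(z)|\le1$. Since $S(0)\ge\frac12$ and $S(1)=a$, the integral in (3.1) gives
$$R(S(0))\ge e^{-2\delta},\qquad R(S(1))\le e^{\delta-\Gamma_m(\Lambda)}.$$
In particular $e^{-2\delta}\le|\Xi|\le e^\Lambda$ on the unit circle. Together with $\operatorname{Re}\Xi>0$, these bounds give (3.6).

By (3.2),
$$(\Theta'/\Theta)(z)=-\sum_j\int_{\rho_j}^{q_j}\frac{d\varrho}{(1-\varrho z)^2}.$$
For $z=e^\varepsilon\zeta$ and $\frac12\le\varrho\le1-a\eta$ we have $|1-\varrho z|\gtrsim1-\varrho+\omega$. The intervals are disjoint, so (3.7) follows. □

**Lemma 3.5** *There are $K>0$ and $\eta\in(0,1/3)$, depending only on $\alpha$ and $\delta$, with the following property. Put $D_0=1-e^{-i\omega}$, $\mathcal N_0=\mathcal M_0+K|D_0|^2$ and $\Theta_0=\Theta(e^{-i\omega})$. Then, for $0<\omega\le\pi$, we have $|\mathcal N_0|\asymp\omega$ and*
$$\operatorname{Re}(\overline{\mathcal N_0}D_0\Theta_0)-\frac{1-\delta}{2K}|\mathcal N_0\Theta_0|^2\gtrsim|\Theta_0|\,\frac{a\omega^2}{a+\omega}. \tag{3.8}$$

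*Proof* The symbol of $\mathcal M_0$ is
$$\mathcal M_0(\omega)=4\sin^2\frac\omega2\sum_{k\in\mathbb Z}\frac{Y_0(\omega+2\pi k)}{(\omega+2\pi k)^2}=e^{i\varphi}\omega+O(\omega^2).$$
Every term is nonzero and has argument in $[-\varphi,\varphi]$. The function $\operatorname{Im}Y_0(\xi)/\xi^2=\cos\alpha/(\xi|1+M_0(\xi)|^2)$ is odd, and it decreases for $\xi>0$. Pairing $k\ge0$ with $-k-1$ therefore gives $0\le\arg\mathcal M_0\le\varphi$.

Since $\arg D_0=(\pi-\omega)/2$, the function $\mathcal M_0/D_0=e^{-i\alpha}+O(\omega)$ is continuous on $[0,\pi]$ and has positive real part. Hence $|\mathcal M_0/D_0|^2\le c_0\operatorname{Re}(\mathcal M_0/D_0)$ for some $c_0=c_0(\alpha)$.

Put $\mathfrak n=\mathcal N_0/D_0=\mathcal M_0/D_0+K\overline{D_0}$. This function is also continuous with positive real part, so $|\mathcal N_0|\asymp\omega$. Using $|K\overline{D_0}|^2=2K\operatorname{Re}(K\overline{D_0})$ and the Cauchy–Schwarz inequality, we get
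$$\operatorname{Re}(1/\mathfrak n)\ge1/(2K+c_0).$$
Fix $K\ge1/(\delta\cos\alpha)$ so large that $1/(2K+c_0)>(1-\delta)/(2K)$. The left side of (3.8) equals
$$|\mathcal N_0\Theta_0|^2\Big[\operatorname{Re}\frac{\delta+(1-\delta)\Xi}{\overline{\mathfrak n}}-\frac{1-\delta}{2K}\Big]. \tag{3.9}$$
Choose $c_1$ with $|\arg\mathfrak n+\alpha|\le c_1\omega$. Then choose $\omega_0\in(0,1]$ such that $c_1\omega_0\le\varphi/2$ and $\operatorname{Re}(1/\mathfrak n)\ge\frac12\cos\alpha$ on $[0,\omega_0]$.

*Case I: $\omega\le\omega_0$.* For small $\eta$, the inequality $\beta\arctan(\omega/(2\eta))\ge c_1\omega$ holds at $\omega_0$. By concavity it holds on $[0,\omega_0]$. Then (3.5) gives
$$-\frac\pi2+\beta\arctan\frac{a\eta}\tau\le\arg\frac\Xi{\overline{\mathfrak n}}\le\frac\varphi2.$$
Also $\delta\operatorname{Re}(1/\mathfrak n)\ge1/(2K)$. So the bracket in (3.9) is $\gtrsim|\Xi|\,a/(a+\omega)$, and (3.8) follows from (3.6).

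*Case II: $\omega\ge\omega_0$.* We have $|S-1|\le\eta/|s|$, and (3.1) gives $|R'(z)/R(z)|\le|z|^{-2}$ for $\operatorname{Re}z\ge0$. Hence $\Xi\to1$ as $\eta\to0$, uniformly in $\omega\ge\omega_0$, $m$ and $\Lambda$. For small $\eta$, both the bracket in (3.9) and $|\Theta_0|$ are therefore bounded below by a positive constant. This gives (3.8). □

**Theorem 3.6** *There is $c=c(\alpha,\delta)>0$ such that, under Assumption 3.1, the iterates of Algorithm 3.2 satisfy*
$$\|x_n-x^*\|\lesssim\varepsilon^{-3}e^{-\varepsilon n}\|x_0-x^*\|,\qquad\text{where}\quad\varepsilon=\min\Big\{ce^{-\Lambda},\ \frac{2(1-7\delta)\,e^{\Gamma_m(\Lambda)}}\kappa\Big\}.$$
*In particular, $r_m(\kappa)\le e^{-\varepsilon}$.*

*Proof* By decreasing $c$ we can make $\varepsilon/a$ as small as we need. We assume from the start that $\varepsilon\le a\eta/4$. By (3.6) and the inequality $1-7\delta\le(1-\delta)^7$,
$$(1+\delta)\,\varepsilon\,\Theta(1)\le(1-\delta)\lambda\mu. \tag{3.10}$$

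Fix $N\ge1$ and let $V=\operatorname{span}\{x^*,x_0,\dots,x_N\}$. On $V$ define
$$G(u)=P_V\big(F(x^*+u)-Fx^*\big),\qquad \psi(u)=\iota_C(x^*+u)+\langle Fx^*,u\rangle,$$
where $\iota_C$ is the convex indicator function of $C$. Then $G\in\mathcal K(\alpha,\mu,L)$ and $G(0)=0$. The closed convex function $\psi$ is minimal at $0$. By the characterization of the projection, for $1\le n\le N$ there is $p_n\in\partial\psi(x_n-x^*)$ with
$$x_n-w_{n-1}+\lambda G(w_{n-1}-x^*)+\lambda p_n=0. \tag{3.11}$$

*Step 1: extension of the trajectory.* On $\ell^2(\mathbb Z;V)$ consider the operators with symbols
$$D=1-e^{\varepsilon-i\omega},\qquad\Theta_\varepsilon=\Theta(e^{\varepsilon-i\omega}),\qquad Q=D\Theta_\varepsilon,$$
$$\mathcal N_\varepsilon=\mathcal M_\varepsilon+K|D|^2,\qquad\mathcal N=\mathcal N_\varepsilon+A\varepsilon.$$
The constant $A=A(\alpha,\delta)>0$ is chosen in Step 3. By Lemma 3.3 and monotonicity, every $\alpha$-sectorial $\tilde G$ with $\tilde G(0)=0$ satisfies
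$$\langle\tilde G^\varepsilon u,\mathcal Nu\rangle\ge A\varepsilon\langle\tilde G^\varepsilon u,u\rangle\ge0\qquad\forall u\in\ell^2. \tag{3.12}$$
Taking $\tilde G$ to be the identity shows that $\mathcal N$ is coercive.

By the Lax–Milgram lemma, a sequence that is prescribed for $1\le n\le N$ and vanishes for $n\le0$ has an extension $u\in\ell^2$ with $(\mathcal Nu)_n=0$ for all $n>N$. Let $u$ and $\tilde p$ be these extensions of $e^{\varepsilon n}(x_n-x^*)$ and $e^{\varepsilon n}p_n$.

For $s>0$, let $G_s$ be the Yosida approximation of $\partial\psi$. It is the Lipschitz gradient of a convex function, so it is $\alpha$-sectorial. Also $G_s(0)=0$ and $G_s(x_n-x^*+sp_n)=p_n$. Thus $G_s^\varepsilon(u+s\tilde p)$ agrees with $\tilde p$ for $n\le N$, and (3.12) gives $\langle\tilde p,\mathcal N(u+s\tilde p)\rangle\ge0$. Letting $s\to0$, we obtain
$$\langle\tilde p,\mathcal Nu\rangle\ge0. \tag{3.13}$$

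*Step 2: an energy inequality.* Put $y=(1-Q)u$ and $g=G^\varepsilon y$. Write $\Theta(\zeta)=\sum_{i\ge0}b_i\zeta^i$. The algorithm and (3.2) give
$$x_n-w_{n-1}=\sum_{i=0}^{n-1}b_i(x_{n-i}-x_{n-i-1}).$$
With $f^0_n=e^{\varepsilon n}b_{n-1}(x_0-x^*)$, we therefore have, for $1\le n\le N$,
$$e^{\varepsilon n}(x_n-w_{n-1})=(Qu)_n-f_n^0,\qquad e^{\varepsilon n}(w_{n-1}-x^*)=y_n+f^0_n.$$
By (3.6), (3.7) and Parseval's identity, $\|f^0\|\lesssim\|x_0-x^*\|$. Now (3.11) shows that $Qu+\lambda g+\lambda\tilde p=f$ for $n\le N$, where $f$ is supported in $[1,N]$ and $\|f\|\le3\|f^0\|$. Pairing with $\mathcal Nu$ and using (3.13), we get
$$\langle Qu+\lambda g,\mathcal Nu\rangle\le\langle f,\mathcal Nu\rangle\lesssim\|x_0-x^*\|\,\|u\|. \tag{3.14}$$

To bound the terms containing $g$, write $u=y+Qu$. Lemma 3.3, cocoercivity and strong monotonicity give
$$\langle g,\mathcal N_\varepsilon u\rangle\ge\frac KL\|Dg\|^2-\|Dg\|\,\|\mathcal N_\varepsilon\Theta_\varepsilon u\|\ge-\frac L{4K}\|\mathcal N_\varepsilon\Theta_\varepsilon u\|^2,$$
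$$\langle g,u\rangle\ge(1-\delta)\mu\|y\|^2+\frac\delta L\|g\|^2-\|g\|\,\|Qu\|\ge(1-\delta)\mu\|y\|^2-\frac L{4\delta}\|Qu\|^2.$$
Hence the left side of (3.14) is at least $\frac1{2\pi}\int_{-\pi}^\pi\Pi\,\|\hat u\|^2d\omega$, where $\Pi=\Pi_1+A\varepsilon\Pi_2$ and
$$\Pi_1=\operatorname{Re}(\overline{\mathcal N_\varepsilon}Q)-\frac{1-\delta}{2K}|\mathcal N_\varepsilon\Theta_\varepsilon|^2,\qquad\Pi_2=\operatorname{Re}Q+(1-\delta)\lambda\mu|1-Q|^2-\frac{\lambda L}{4\delta}|Q|^2.$$

*Step 3: positivity of $\Pi$.* The function $\Pi$ is even, so let $0<\omega\le\pi$. By (3.3) and (3.7),
$$|\mathcal N_\varepsilon-\mathcal N_0|+|D-D_0|\lesssim\varepsilon,\qquad|\Theta_\varepsilon-\Theta_0|\lesssim|\Theta_0|\frac\varepsilon{a+\omega}.$$
Lemma 3.5 therefore yields
$$\Pi_1\ge|\Theta_0|\Big(c_2\frac{a\omega^2}{a+\omega}-c_3\,\varepsilon(\varepsilon+\omega)\Big).$$
Here and below, the constants $c_i>0$ do not depend on $A$.

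Suppose that $\omega\le a$. Then (3.7) gives $|\Theta_0|\asymp\Theta(1)$ and $|\Theta_\varepsilon-\Theta(1)|\lesssim\Theta(1)(\varepsilon+\omega)/a$. Using $\operatorname{Re}D\ge-\varepsilon-\varepsilon^2$, $|1-Q|^2\ge1-2|Q|$ and (3.10), we find
$$\Pi_1\ge\Theta(1)(c_4\omega^2-c_5\varepsilon^2),\qquad\Pi_2\ge\Theta(1)\Big(\delta\varepsilon-c_6\frac{(\varepsilon+\omega)^2}a\Big).$$
Choose $A=(c_5+2)/\delta$. If $\varepsilon/a$ is small enough, then $\Pi\ge\Theta(1)\varepsilon^2\ge a\varepsilon^2$.

Suppose that $\omega\ge a$. Then $\Pi_2\ge-c_7|\Theta_0|\omega$. If $\varepsilon/a$ is small enough, then
$$\Pi\ge|\Theta_0|\,\omega\,\big(c_2a/2-(2c_3+c_7A)\varepsilon\big)\gtrsim a^3.$$

Thus $\Pi\gtrsim\varepsilon^3$ in both cases, and (3.14) gives
$$e^{\varepsilon N}\|x_N-x^*\|\le\|u\|\lesssim\varepsilon^{-3}\|x_0-x^*\|.$$
Since $\rho_j<e^{-\varepsilon}$, the points $w_n$ also converge to $x^*$ with factor $e^{-\varepsilon}$. □

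## 4 Optimal linear convergence

We now bound the speed of every stationary method. The key fact is that the phase of a rational function confined to a sector has a majorant built from a Blaschke product of smaller degree.

**Lemma 4.1** *Let $\Phi$ be a real rational function of degree at most $m+1$. Suppose that on the closed right half-plane, including $\infty$, it has no zeros or poles and satisfies $|\arg\Phi|<\pi-\alpha$. Put $\chi(y)=\arg\Phi(ie^y)$. Then there is a product $B(y)$ of at most $m$ factors $\tanh\frac{y-c}2$, with $c\in\mathbb R$, such that*
$$\chi(y)\le\frac\pi2\big(1+h(B(y))\big)\qquad\forall y\in\mathbb R.$$

*Proof* If $\chi\le\pi/2$ everywhere, take $B=1$. Otherwise write $\Phi=N_1/N_2$ with coprime real polynomials, and consider the real polynomial
$$W(\omega)=\operatorname{Im}\big(e^{i\alpha}N_1(i\omega)N_2(-i\omega)\big).$$
It has degree at most $2m+2$, and
$$W(\pm e^y)=|N_1(ie^y)N_2(ie^y)|\,\sin(\alpha\pm\chi(y)).$$

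The function $\chi$ tends to $0$ at $\pm\infty$ and exceeds $\pi/2$ somewhere. So it takes the value $\alpha$ at least twice, and $W$ has at least two negative roots. Since $W$ is positive at $0$ and near $+\infty$, it has an even number of positive roots, counted with multiplicity. Call them $e^{y_1}\le\dots\le e^{y_{2k}}$.

Let the centres $c$ of $B$ be $y_2,y_4,\dots,y_{2k}$, together with $\log|z|$ for each pair $z,\bar z$ of nonreal roots. There are at most $m$ centres.

Since $h(B)\ge0$, it suffices to consider a point $y$ with $\psi:=\chi(y)-\pi/2>0$. There,
$$\frac{\tan\varphi-\tan\psi}{\tan\varphi+\tan\psi}=\Big|\frac{W(e^y)}{W(-e^y)}\Big|=\prod_{W(z)=0}\Big|\frac{e^y-z}{e^y+z}\Big|. \tag{4.1}$$
The desired inequality is equivalent to this product being at least $B(y)^2$. Put $\tau(c)=\tanh(|y-c|/2)$. A root $e^c$ contributes $\tau(c)$, and a root $-e^c$ contributes $1/\tau(c)\ge1$. A nonreal pair contributes at least $\tau(\log|z|)^2$.

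Because $W(e^y)>0$, each pair $y_{2i-1},y_{2i}$ lies on one side of $y$. A pair on the left contributes at least $\tau(y_{2i})^2$. If there are pairs on the right, let $y_*$ be the smallest $y_j>y$. By telescoping, the product of $\tau(y_{2i-1})/\tau(y_{2i})$ over these pairs is at least $\tau(y_*)$.

Finally, $|\chi|<\pi-\alpha$ forces $\chi(y_*)=-\alpha$. Hence $\chi(y')=\alpha$ for some $y'\in(y,y_*)$. The root $-e^{y'}$ contributes $1/\tau(y')\ge1/\tau(y_*)$, which compensates for the loss. So (4.1) is at least $B(y)^2$. □

The next two lemmas adapt classical arguments from [15, 21]. For a periodic, bounded, piecewise continuous function $g$, let $\mathcal S(g)$ be its number of sign changes per period.

**Lemma 4.2** *We have $\mathcal S(\mathcal P*g)\le\mathcal S(g)$. If $g$ is not almost everywhere zero, and $\mathcal P*g$ is alternately $\ge0$ and $\le0$ at $2n$ distinct points of a period, then $\mathcal S(g)\ge2n$.*

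*Proof* The Fourier transform of $\mathcal P$ is
$$\frac1{\cosh(\pi\xi/2)}=\prod_{k=1,3,5,\dots}(1+i\xi/k)^{-1}(1-i\xi/k)^{-1}.$$
For periodic $f$, Rolle's theorem applied to $e^{\pm kx}f$ gives $\mathcal S(f)\le\mathcal S(f\pm f'/k)$. So no factor increases $\mathcal S$. Passing to the limit, $f=\mathcal P*g$ satisfies $\mathcal S(f)\le\mathcal S(g)$. Omitting one factor gives $\mathcal S(f+f')\le\mathcal S(g)$ as well.

If $g\ne0$, then $f$ is analytic, periodic and nonzero, so $e^xf$ is not constant on any interval. Between the $2n$ given points, its derivative therefore takes strictly alternating signs. Hence $\mathcal S(f+f')\ge2n$. □

**Lemma 4.3** *Let $n\ge1$, and let $\sigma$ be a $\Lambda$-periodic function with values $\pm1$ and at most $2n$ jumps per period. Then*
$$\int_0^\Lambda\Psi(\mathcal P*\sigma)\,dx\le\Gamma_{2n}(\Lambda).$$

*Proof* By compactness there is a maximizer $\sigma$. It is not constant, since $\Psi(\pm1)=0$. Let $c_1<\dots<c_{2l}$ be its jumps in a period. Put $g=-\Psi'(\mathcal P*\sigma)$ and $f=\mathcal P*g$. Moving one jump shows that $f(c_j)=0$ for each $j$.

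The function $g$ has the sign of $\mathcal P*\sigma$, so $\mathcal S(g)\le2l$. By Lemma 4.2, $f$ cannot alternate weakly at $2l+2$ points. Hence $f$ has no other zeros, and it changes sign at every $c_j$. Since $\int_0^\Lambda\sigma f=\int_0^\Lambda(\mathcal P*\sigma)g>0$, we conclude that $\sigma f>0$ between the jumps.

Reversing $\sigma$ on a short interval $I$ between two jumps changes the integral by $2\int_I\sigma f+O(|I|^2)$, which is positive. So $l=n$.

Let $d$ be the smallest distance between consecutive jumps. Then $\sigma+\sigma(\cdot+d)$ has at most $2n-2$ sign changes. Suppose that it is not almost everywhere zero. Since $-\Psi'$ is odd and strictly increasing, $g+g(\cdot+d)$ has the sign of $\mathcal P*(\sigma+\sigma(\cdot+d))$. It is thus nonzero and has at most $2n-2$ sign changes. But $f+f(\cdot+d)$ takes the weakly alternating values $f(c_j+d)$ at the $2n$ jumps, which contradicts Lemma 4.2.

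Therefore $\sigma(\cdot+d)=-\sigma$, and $\sigma$ is a translate of $\sigma_{\Lambda/(2n)}$. Lemma 2.5(a) gives the value of the integral. □

Our test problems are $Fx=zx$ on $C=H=\mathbb C\cong\mathbb R^2$, with $z$ in the lens
$$\mathcal L(\alpha,\mu,L)=\Big\{\frac{\mu+Lu}{1+u}:|\arg u|\le\alpha\Big\}\cup\{\mu,L\}.$$
These numbers satisfy $\operatorname{Re}z\ge\mu$, $\operatorname{Re}(1/z)\ge1/L$ and $|\arg z|\le\alpha$. So the test operators belong to $\mathcal K(\alpha,\mu,L)$.

**Theorem 4.4** *Let $0<r<1$. Suppose that a method (2.2), started at $x_0=1$, satisfies $\limsup_n|w_n|^{1/n}\le r$ for every $z\in\mathcal L(\alpha,\mu,L)$. Then*
$$\frac{1+r}{1-r}\ge\kappa\tan^{2m}\frac\alpha2\qquad\text{and}\qquad\frac{1+r}{1-r}\gtrsim T_m(\kappa).$$

*Proof* Write $-\zeta\,\mathbf c^{\mathsf T}(I-\zeta\mathbf A)^{-1}\mathbf b=P_1(\zeta)/P_0(\zeta)$ in lowest terms. The real polynomials $P_0,P_1$ have degree at most $m+1$, with $P_0(0)=1$ and $P_1(0)=0$. From (2.2),
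$$\sum_{n\ge0}w_n\zeta^n=\frac{P_0(\zeta)}{(1-\zeta)\,(P_0(\zeta)+zP_1(\zeta))}.$$
This function is holomorphic for $|\zeta|<1/r$. Hence $P_0(1)=0$, and $P_0+zP_1$ has no zeros in that disc. After increasing $r$ by an arbitrarily small amount, we may assume that it has none in the closed disc.

As $z$ ranges over the lens, we find that
$$\Phi=\frac{P_0+\mu P_1}{P_0+LP_1}$$
omits $0$, $\infty$ and every value $-u$ with $|\arg u|\le\alpha$. Regard $\Phi$ as a function of $s=(1-r\zeta)/(1+r\zeta)$. It satisfies the hypotheses of Lemma 4.1. With $\Lambda=\log\frac{1+r}{1-r}$, the points $\zeta=0$ and $\zeta=1$ give
$$\Phi(1)=1,\qquad\Phi(e^{-\Lambda})=1/\kappa.$$

The harmonic function $\arg\Phi(e^{x+iv})$ on the strip $|v|<\pi/2$ is bounded and has boundary values $\pm\chi$. Poisson's formula and the Cauchy–Riemann equations give Bode's relation
$$\frac d{dx}\log\Phi(e^x)=\frac1\pi\int_{\mathbb R}\frac{\chi(y)\,dy}{\cosh^2(x-y)}.$$
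Put $k(y)=\frac12(\tanh(y+\Lambda)-\tanh y)$. Then $0<k<1$ and $\int k=\Lambda$, and the integral of $k$ outside $[-\Lambda,0]$ is at most $\log2$. Integrating Bode's relation over $[-\Lambda,0]$ and applying Lemma 4.1, we obtain
$$\log\kappa=\frac2\pi\int_{\mathbb R}\chi k\,dy\le\Lambda+\int_{\mathbb R}h(B)\,k\,dy. \tag{4.2}$$

*First bound.* The function $U\mapsto h(e^{-U})=\frac2\pi\arctan(\tan\varphi\tanh U)$ is concave on $[0,\infty)$ and vanishes at $0$. It is therefore subadditive, which means that $h(b_1b_2)\le h(b_1)+h(b_2)$. For a single factor,
$$\int_{\mathbb R}h\Big(\tanh\frac y2\Big)dy=\frac2\pi\int_{\mathbb R}\arctan\frac{\tan\varphi}{\cosh y}\,dy=2\operatorname{arsinh}(\tan\varphi)=\gamma_\infty,$$
as one checks by differentiating with respect to $\tan\varphi$. So (4.2) gives $\log\kappa\le\Lambda+m\gamma_\infty$, which is the first bound.

*Second bound.* For $m=0$ this follows from the first bound, so let $m\ge1$. On the line $\operatorname{Im}z=\pi/2$, the argument of $B$ starts from a multiple of $\pi$ and varies monotonically by at most $m\pi$. By Lemma 2.4, $h(B)=\Psi(\mathcal P*\sigma)$, where $\sigma=\pm1$ has at most $m$ jumps. This is also true when $B=1$.

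Let $\sigma^\circ$ be the $\Lambda$-periodic function that agrees with $\sigma$ on $[-\Lambda,0)$. It has at most $2n$ jumps per period, where $2n\in\{m,m+1\}$. Since $\mathcal P$ decays exponentially, $\int_{-\Lambda}^0|\mathcal P*(\sigma-\sigma^\circ)|\,dx=O(1)$. The function $\Psi$ is Lipschitz, so Lemmas 4.3 and 2.5(b) give
$$\int_{\mathbb R}h(B)\,k\,dy\le\Gamma_{2n}(\Lambda)+O(1)\le(m+1)\gamma(\Lambda/m)+O(1)\le\Gamma_m(\Lambda)+O(1).$$
Thus $\log\kappa\le\Lambda+\Gamma_m(\Lambda)+O(1)$. Because $\Gamma_m$ is increasing, comparison with (2.4) yields $\Lambda\ge\log T_m(\kappa)-O(1)$. □

We can now state the principal result.

**Theorem 4.5** *Let $0<\alpha<\pi/2$, and let $r_m(\kappa)$ be the best factor of a stationary method with $m$ inertial terms on $\mathcal K(\alpha,\mu,L)$.*

(a) *For every fixed $m\ge0$,*
$$\lim_{\kappa\to\infty}\kappa\,\big(1-r_m(\kappa)\big)=2\cot^{2m}\frac\alpha2 .$$

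(b) *For all $m\ge0$ and $\kappa>1$, with constants depending only on $\alpha$,*
$$1-r_m(\kappa)\asymp\frac1{T_m(\kappa)}.$$

*Proof* Theorem 4.4 gives both upper bounds for $1-r_m$.

For the lower bound in (a), apply Theorem 3.6 with $\Lambda=\frac12\log\kappa$. For large $\kappa$ the second term in the minimum is the smaller one, and $e^{\Gamma_m(\Lambda)}\to\cot^{2m}(\alpha/2)$. Hence
$$\liminf_{\kappa\to\infty}\kappa(1-r_m)\ge2(1-7\delta)\cot^{2m}(\alpha/2).$$
Now let $\delta\to0$.

For the lower bound in (b), take $\delta=1/8$ and $\Lambda=\log T_m(\kappa)$. By (2.4), both terms in the minimum are constant multiples of $1/T_m(\kappa)$. □

**Corollary 4.6** *In the setting of Theorem 4.5, let $m\ge1$ and $\Lambda_*=\frac\pi{2\pi-2\alpha}\log\kappa$.*

(a) *If $m\log m\le\frac12\log\kappa$, then $1-r_m(\kappa)\asymp\cot^{2m}(\alpha/2)/\kappa$.*

(b) *For every $m$, we have $1-r_m(\kappa)\lesssim\kappa^{-\pi/(2\pi-2\alpha)}$.*

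(c) *Let $m=m(\kappa)$ and $\kappa\to\infty$. The order in (b) is attained if and only if, for some constant $A$ and all large $\kappa$,*
$$m\ge\pi^{-2}\Lambda_*(\log\Lambda_*-A).$$
*The right side is asymptotic to $\log\kappa\,\log\log\kappa/(2\pi(\pi-\alpha))$.*

*Proof* We have $\log\kappa=(1+\beta)\Lambda_*$. By Lemma 2.5(b),
$$\Lambda+\Gamma_m(\Lambda)-\log\kappa=(1+\beta)(\Lambda-\Lambda_*)-\Delta(\Lambda),\qquad\Delta(\Lambda)\asymp\Lambda e^{-\pi^2m/\Lambda}. \tag{4.3}$$
The left side is increasing in $\Lambda$ and vanishes at $\log T_m$. So $\log T_m\ge\Lambda_*$, which proves (b).

In (a), it follows that $(\log T_m)/m\ge\log m$. Then Lemma 2.5(b) gives $\Gamma_m(\log T_m)=m\gamma_\infty-O(1)$, as required.

For (c), suppose first that $\log T_m-\Lambda_*$ is bounded. Then $\Delta(\log T_m)$ is bounded, and hence so is $\Lambda_*e^{-\pi^2m/\Lambda_*}$. This is the stated condition on $m$.

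Conversely, that condition gives $\limsup_{\kappa\to\infty}\Delta(\Lambda_*+M)\lesssim e^A$ for each fixed $M>0$, with a constant independent of $M$. If $M$ is large, (4.3) is therefore positive at $\Lambda_*+M$ for all large $\kappa$. Thus $\log T_m\le\Lambda_*+M$. □

## 5 Illustrations

The following examples are consequences of the theorems and involve no numerical experiments.

**Example 5.1 (cyclically monotone operators)** Asplund [3] proved that a real matrix is $p$-cyclically monotone if and only if its numerical range lies in the sector $|\arg z|\le\pi/p$. This property of an operator passes to its finite-dimensional compressions and their derivatives. So for $p\ge3$, every Lipschitz $p$-cyclically monotone operator is $\pi/p$-sectorial. Conversely, the test operators of Section 4 with $\alpha=\pi/p$ are $p$-cyclically monotone.

Theorem 4.5 therefore holds, with $\alpha=\pi/p$, for the class of $p$-cyclically monotone, $\mu$-strongly monotone, $1/L$-cocoercive operators. Table 1 lists the limits.

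**Table 1** The limit of $\kappa(1-r_m(\kappa))$, rounded

| $p$ | no inertia | one term | two terms | three terms |
|---|---|---|---|---|
| 3 | 2 | 6 | 18 | 54 |
| 4 | 2 | 11.7 | 67.9 | 396 |
| 6 | 2 | 27.9 | 388 | 5404 |

**Example 5.2 (fixed angle, large condition number)** Let $F_0:\mathbb R^k\to\mathbb R^k$ be continuously differentiable, $\mu_0$-strongly monotone and $L_0$-Lipschitz, with $\mu_0<L_0$. Let $M$ be an injective matrix and put $Fx=M^{\mathsf T}F_0(Mx)+b$. Then $F$ is $\alpha$-sectorial with $\cos\alpha=\mu_0/L_0$, however badly conditioned $M$ is. Discretized quasilinear elliptic obstacle problems have this form, with $M$ a discrete gradient. Refining the mesh sends $\kappa$ to infinity and keeps $\alpha$ fixed.

**Example 5.3 (ordinary $m$-step inertia)** Let $C=H$. For a method with factor $r<1$, the polynomials in the proof of Theorem 4.4 can be written as
$$P_0=(1-\zeta)\Big(1-\sum_{j=1}^ma_j\zeta^j\Big),\qquad P_1=\lambda'\Big(\zeta+(1-\zeta)\sum_{j=1}^ma_j'\zeta^j\Big).$$
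The method therefore has the same evaluation points as the scheme
$$x_{n+1}=x_n+\sum_{j=1}^ma_j(x_{n+1-j}-x_{n-j})-\lambda'F\Big(x_n+\sum_{j=1}^ma_j'(x_{n+1-j}-x_{n-j})\Big),$$
started with $x_{-m}=\dots=x_0$. Consequently, on unconstrained problems in $\mathcal K(\alpha,\mu,L)$, the best two-step scheme of this form is faster than the best one-step scheme by the factor $\cot^2(\alpha/2)+o(1)$ as $\kappa\to\infty$.

**Example 5.4 (the projection and contraction step)** Scheme (1.2) evaluates $F$ twice, so Definition 2.3 does not cover it. A bound still follows when the step $\lambda\in(0,1/L)$ is constant. Allow $m$ constant inertial coefficients and any constant $\nu$. For $Fx=zx$ on $\mathbb C$, the update becomes
$$x_{n+1}=w_n-\nu\lambda z'w_n,\qquad z'=ze^{i\tau}\cos\tau,\qquad\tau=\arg(1-\lambda z).$$

Put $\mu'=\mu/\cos\alpha$ and $L'=\frac L2\min\{\cos\alpha,\sin\frac\alpha2\}$, and let $\kappa$ be so large that $\mu'<L'$. Given $z'\in\mathcal L(\alpha/2,\mu',L')$ and $|\tau|\le\alpha/2$, the number $z(\tau)=z'e^{-i\tau}/\cos\tau$ defines an operator in $\mathcal K(\alpha,\mu,L)$, and $|\lambda z(\tau)|\le\sin(\alpha/2)$. The continuous map $\tau\mapsto\arg(1-\lambda z(\tau))$ thus has a fixed point in $[-\alpha/2,\alpha/2]$.

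So every such $z'$ occurs. By Theorem 4.4, any factor $r$ of the scheme satisfies
$$1-r\lesssim\frac{\cot^{2m}(\alpha/4)}\kappa .$$
In particular, with a constant step, two-step inertia cannot improve the order $\kappa$ in (1.2).

## 6 Conclusion

For strongly monotone, cocoercive, $\alpha$-sectorial variational inequalities, we have determined the value of inertia in stationary methods with one evaluation per iteration. As $\kappa\to\infty$, each additional term multiplies the best speed by $\cot^2(\alpha/2)$. A second term is therefore provably useful, although no fixed number of terms changes the dependence on $\kappa$. Equation (2.4) describes the whole trade-off between memory and speed up to constants depending on $\alpha$.

Two limitations remain. The constants in Theorem 3.6 are not explicit, and its prefactor makes it mainly a statement about high accuracy. We also do not know the corresponding trade-off for nonlinear operators when the coefficients may change with the iteration.
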